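\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title[Blow-up and dense discontinuities]{Blow-up and dense discontinuities of a market maker's value function in a semi-Markov tick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Agrawal and Goswami obtained the value function of a risk-neutral market maker as a classical solution of an HJB equation, and proposed the exponential, logarithmic and isoelastic utilities for further study. We show that, for positive arrival rates, the value function is not a classical solution for any of the three. For a concave utility that is finite on the real line we find a critical horizon. Below it the value function is classical, and above it every short position has value $-\infty$. The critical horizon of the exponential utility is zero. For the logarithmic and isoelastic utilities the value function jumps at a dense set of cash levels, provided the spread exceeds a fixed multiple of the transaction cost and the agent is solvent and worth at least two lots. For a rational tick size the $L$-th largest jump in an interval has size $L^{-\Theta(\log\log L)}$, whereas for the tick size $(\sqrt5-1)/2$ the jumps decay much faster.
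\end{abstract}
\maketitle

\section{Introduction}
The theory of market making studies how an agent should post limit orders so as to earn the spread while controlling her risk. Fodra and Pham \cite{FP} treated this problem for an additive semi-Markov price, using viscosity solutions. Agrawal and Goswami \cite{AG} considered a price that is multiplied by $1\pm\delta$ at each tick. They showed that the value function of a risk-neutral agent is a classical solution of the HJB equation, and they closed their paper by suggesting the exponential, logarithmic and isoelastic utilities as the next cases.

Here we determine how far classical solvability extends in that direction. We assume that the arrival rates are continuous, bounded and positive, and that those of the small orders are bounded away from zero.

For a utility that is finite on the real line, Theorem \ref{thm:finite} gives the critical horizon, below which the value function is classical and above which it is not. This horizon is infinite if the left tail of the utility is polynomial, and zero for the exponential utility.

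For the logarithmic and isoelastic utilities, Theorem \ref{thm:jumps}, our main result, shows that the value function jumps in every interval of positive cash levels. This requires a non-negative inventory, a price above an explicit level, and a wealth of at least two lots. In particular it holds however rich the agent is. The theorem also determines how fast the jumps decay when $\delta$ is not an algebraic integer, and shows that some arithmetic condition on $\delta$ is needed for that rate. Finally, for the logarithmic utility and unit lots, Theorem \ref{thm:stairs} exhibits a regime in which the jumps carry asymptotically all the variation of the value function.

\section{Price dynamics and the portfolio of the agent}
\subsection{Overview of the model}
We recall the model of \cite{AG}. Fix a horizon $T>0$, a tick size $\delta\in(0,1)$, a cost $\epsilon>0$ per unit traded and a lot size $K\in\mathbb N$. Put $\beta=1+\delta$. The sides $\nu=+$ (ask) and $\nu=-$ (bid) are identified with $\pm1$.

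The state of the market is $z=(p,i,s)$. Here $p>0$ is the mid-price, $i\in\{1,2,3,4\}$ records the direction $(-1)^i$ of the last tick, and $s\ge0$ is the time since that tick. There are two kinds of orders on each side $\nu$.
\begin{itemize}
\item A \emph{big order}, or tick, arrives at rate $h^i_\nu(s)$. This rate is $h_+(s)$ if $\nu=(-1)^i$ and $h_-(s)$ otherwise. The market moves to $z^\nu=(p(1+\nu\delta),j,0)$, where $(-1)^j=\nu$ and exactly one of $i,j$ belongs to $\{1,2\}$.
\item A \emph{small order} arrives at rate $\lambda_\nu(s)$ and leaves $z$ unchanged. Its size has law $\vartheta_\nu$ on $\{0,\dots,K\}$.
\end{itemize}
The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $h_\pm$ are continuous and $0<h_\pm\le c_1$.
\item[(A2)] $\lambda_\pm$ are continuous and $0<c_0\le\lambda_\pm\le c_2$.
\item[(A3)] The smaller of the means of $\vartheta_\pm$, denoted by $\bar k$, is positive.
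\end{itemize}
The positivity conditions are not imposed in \cite{AG}. Constant positive rates satisfy both sets of assumptions.

Put $c=c_1+c_2+1$. We realize the market by uniformization \cite{Lip}. A Poisson clock rings at rate $2c$, and at each ring a fair coin selects a side $\nu$. The ring is then a big order with probability $h^i_\nu(s)/c$, a small order with probability $\lambda_\nu(s)/c$, and is void otherwise.

\subsection{The cash and inventory processes}
A strategy is a predictable process $(l^+,l^-)$ with values in $\{0,1\}^2$. If $l^\nu=1$, the agent quotes on side $\nu$. A big order on that side then fills $K$ units, and a small order fills its own size. A fill of $k$ units changes the cash $x$ and the inventory $y$ according to
\[
(x,y)\longmapsto(x+k\gamma_\nu(p),\,y-\nu k),\qquad \gamma_\nu(p)=\nu p+p\delta-\epsilon,
\]
where $p$ is the price just before the order. Thus buying one unit costs
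\[
b(p):=p(1-\delta)+\epsilon .
\]
We write $\xi=(p,i,s,x,y)$, with $x\in\mathbb R$ and $y\in\mathbb Z$. The wealth of the agent is $W=X+PY$, where $X$, $P$ and $Y$ are the cash, price and inventory processes.

The letters $a$ and $A$ denote small and large positive constants, which may change from line to line. Start from $\xi$ at time $t$. Let $N$ be the number of orders in $(t,T]$ and let $\bar P$ be the largest price on $[t,T]$. Then $N$ is dominated by a Poisson variable of mean $2c(T-t)$, and $\bar P\le p\beta^N$. Summing over the fills, each with its size $k$, side $\nu$ and preceding price $q$, we have
\begin{equation}\label{wealth}
W_T=x+yP_T+\sum k\big(\nu(q-P_T)+q\delta-\epsilon\big).
\end{equation}
In particular $W_T\le x+py+(|y|+2KN)\bar P1_{N\ge1}$. So for every strategy
\begin{align}
|W_T|&\le |x|+|y|\bar P+KN(2\bar P+\epsilon),\label{envelope}\\
E[W_T]&\le x+py+A(T-t)(1+|y|)p,\label{mean}
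\end{align}
where $A$ depends only on the model and on $T$.

\section{Utility function and the HJB equation}
\subsection{The utility function}
By a utility we mean a non-constant, non-decreasing, concave and upper semicontinuous map $U:\mathbb R\to[-\infty,\infty)$ that is finite on $(0,\infty)$. The value function is
\[
J(t,\xi)=\sup_l E_{t,\xi}[U(W_T)].
\]
Since $U$ lies below an affine map, \eqref{envelope} shows that the expectations are defined and that $J<\infty$. Using the same strategy from two initial portfolios, we see that $J$ is non-decreasing in $x$ and in $y$.

\subsection{Hamilton-Jacobi-Bellman equation}
Suppressing the time variable, define
\begin{align*}
Q^0_\nu\phi(z,x,y)={}&(c-h^i_\nu(s))\,\phi(z,x,y)+h^i_\nu(s)\,\phi(z^\nu,x,y),\\
Q^1_\nu\phi(z,x,y)={}&(c-h^i_\nu(s)-\lambda_\nu(s))\,\phi(z,x,y)+h^i_\nu(s)\,\phi(z^\nu,x+K\gamma_\nu(p),y-\nu K)\\
&+\lambda_\nu(s)\sum_k\vartheta_\nu(\{k\})\,\phi(z,x+k\gamma_\nu(p),y-\nu k),
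\end{align*}
where the sum is over the support of $\vartheta_\nu$. The two expressions correspond to not quoting and to quoting on side $\nu$. In each of them the weights are positive and add up to $c$. The HJB equation of \cite[Section 5.2]{AG}, with terminal utility $U$, reads
\begin{equation}\label{hjb}
\Big(\frac{\partial}{\partial t}+\frac{\partial}{\partial s}\Big)\phi-2c\phi+\sum_\nu\max\{Q^0_\nu\phi,Q^1_\nu\phi\}=0,\qquad \phi(T,\xi)=U(x+py).
\end{equation}
As in \cite{AG}, a \emph{classical solution} is a real-valued continuous function that is differentiable in the direction $(1,1)$ of $(t,s)$ and satisfies \eqref{hjb}. Integrating in this direction, we see that the classical solutions are the real-valued continuous fixed points of
\begin{align}
\T\phi(t,\xi)={}&e^{-2c(T-t)}U(x+py)\nonumber\\
&+\int_t^Te^{-2c(v-t)}\sum_\nu\max\{Q^0_\nu\phi,Q^1_\nu\phi\}(v,p,i,s+v-t,x,y)\,dv.\label{operator}
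\end{align}
The map $\T$ also makes sense when $\phi$ takes the value $-\infty$. We say that $\phi$ has a \emph{polynomial majorant} if $\phi\le A(1+p+|x|+|y|)^A$ for some $A$. The next lemma follows the standard argument of negative dynamic programming \cite{Str}.

\begin{lemma}\label{lem:dp}
The following hold for every utility $U$.
\begin{enumerate}
\item If a Borel function $\phi$ has a polynomial majorant and $\T\phi=\phi$, then $\phi\le J$.
\item If $U$ is Lipschitz on $\mathbb R$, then $J$ is a classical solution.
\item $J$ is upper semicontinuous, $\T J=J$, and it is optimal to quote on side $\nu$ exactly when $Q^1_\nu J>Q^0_\nu J$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let the agent quote on side $\nu$ exactly when $Q^1_\nu\phi>Q^0_\nu\phi$. Let $\sigma_n$ be the $n$-th ring after $t$. Iterating $\phi=\T\phi$ gives
\[
\phi(t,\xi)=E[U(W_T);\sigma_n>T]+E[\phi(\sigma_n,\xi_{\sigma_n});\sigma_n\le T].
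\]
The second term is at most $e^{An}(2cT)^n/n!$, which tends to zero. The first tends to $E[U(W_T)]$, by monotone convergence for the positive and negative parts. Hence $\phi(t,\xi)\le E[U(W_T)]\le J(t,\xi)$.

(2) One ring multiplies $\omega=1+|x|+(1+p)(1+|y|)$ by at most a constant. So for large $\theta$, the map $\T$ is a contraction on the continuous functions with finite norm $\sup e^{-\theta(T-t)}|\phi|/\omega$. Its fixed point $\phi$ is a classical solution of polynomial growth. Dynkin's formula gives $\phi(t,\xi)\ge E[U(W_T)]$ for every strategy, and (1) then gives $\phi=J$.

(3) For large $m$ the maps $U_m(w)=\sup_v\{U(v)-m|w-v|\}$ are Lipschitz utilities, and they decrease to $U$. Their value functions $J_m$ decrease to an upper semicontinuous $\phi\ge J$ with a polynomial majorant. By monotone convergence $\T\phi=\phi$, so $\phi=J$ by (1). The proof of (1) shows that the stated rule is optimal.
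\end{proof}

\section{Utilities that are finite on the real line}
\begin{theorem}\label{thm:finite}
Let $U$ be a utility that is finite on $\mathbb R$. Put $u_n=1+|U(-\beta^n)|$ and define $T^*\in[0,\infty]$ by
\[
\frac1{T^*}=h_+(0)\limsup_{n\to\infty}\Big(\frac{u_n}{n!}\Big)^{1/n}.
\]
\begin{enumerate}
\item If $T<T^*$, then $J$ is a classical solution of \eqref{hjb}.
\item If $T-t>T^*$ and $y<0$, then $J(t,\xi)=-\infty$. Hence for $T>T^*$ the problem \eqref{hjb} has no classical solution with a polynomial majorant.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $h_0=h_+(0)$.

\medskip\noindent\textbf{Short horizons.}
Choose $T<T_1<T_2<T^*$. Let $N_+$ count the ticks in $(t,T]$ that repeat the preceding direction, and let $N'=N-N_+$. Except possibly for the first tick, an upward tick that is not a repetition directly follows a downward tick in $(t,T]$. Since $(1+\delta)(1-\delta)<1$, we get $\bar P\le p\beta^{N_++1}$.

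At time $v$ after a repetition the age is at most $v$. So, given the past, the waiting time to the next repetition has density at most $\max_{[0,v]}h_+$ at $v$. Its Laplace transform at $\theta$ is therefore at most $(h_0+o(1))/\theta$ as $\theta\to\infty$. Markov's inequality with $\theta=j/T$ gives $\PP(N_+>j)\le(eT(h_0+o(1))/j)^j$. By Stirling's formula and the definition of $T^*$,
\begin{equation}\label{tails}
\PP(N_+\ge j)\le A\frac{(h_0T_1)^j}{j!},\qquad \PP(N\ge n)\le\frac{(2cT)^n}{n!},\qquad u_n\le A\frac{n!}{(h_0T_2)^n},
\end{equation}
uniformly in the initial state.

Let $(p,x,y)$ range over a bounded set. On the event $\{N_+=j,N'=n\}$, \eqref{envelope} gives
\[
|W_T|\le B_{j,n}:=A(1+j+n)\beta^j\le\beta^{j+r},\qquad r=\lceil A\log(2+j+n)\rceil .
\]
With $U_m$ and $J_m$ as in the proof of Lemma \ref{lem:dp},
\begin{equation}\label{series}
0\le J_m-J\le\sum_{j,n}\PP(N_+=j,N'=n)\sup_{|w|\le B_{j,n}}(U_m-U)(w).
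\end{equation}
Each supremum tends to zero as $m\to\infty$ by Dini's theorem, and is at most $AB_{j,n}+u_{j+r}$.

We check that the series has a summable majorant independent of $m$ and of the initial state. For the part $AB_{j,n}$ this follows from the bound on $\PP(N\ge j+n)$. For $n\le j^2$, \eqref{tails} gives
\[
u_{j+r}\,\PP(N_+\ge j)\le (T_1/T_2)^j\exp\big(A\log^2(2+j)\big).
\]
For $n>j^2$ we have $j+r\le A\sqrt n$, so that
\[
u_{j+r}\,\PP(N\ge n)\le\exp\big(A\sqrt n\log(2+n)\big)(2cT)^n/n!.
\]
Both bounds are summable over their ranges of $(j,n)$. Thus $J$ is finite and $J_m\to J$ locally uniformly. So $J$ is a real-valued continuous fixed point of $\T$, which proves (1).

\medskip\noindent\textbf{Long horizons.}
Put $\tau=T-t$. Let $\Omega_n$ be the event that exactly $n$ orders arrive in $(t,T]$ and that all of them are upward ticks. On $\Omega_n$ each term of the sum in \eqref{wealth} is negative. Since $y\le-1$, every strategy has
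\[
W_T\le x-p\beta^n\le-\beta^{n-r}\quad\text{on }\Omega_n,
\]
for a fixed integer $r$ and all large $n$.

Let $D_2,\dots,D_n$ be the gaps between $n$ independent uniform points of $[t,T]$, taken in increasing order. The rate of the first tick is bounded below on the ages $[s,s+\tau]$. By Jensen's inequality,
\[
\PP(\Omega_n)\ge a\frac{\tau^n}{n!}E\prod_{k=2}^nh_+(D_k)\ge a\frac{\tau^n}{n!}e^{(n-1)E\log h_+(D_2)}=\frac{(h_0\tau+o(1))^n}{n!},
\]
because $\log h_+$ is continuous on $[0,\tau]$ and $D_2\to0$ in probability. As $\tau>T^*$, the series $\sum_n\PP(\Omega_n)u_{n-r}$ diverges by the root test. The events $\Omega_n$ are disjoint and $U(-\infty)=-\infty$, so $E[U(W_T)]=-\infty$ for every strategy. The last assertion follows from Lemma \ref{lem:dp}(1).
\end{proof}

\begin{corollary}
If $U(w)=-e^{-\eta w}$ with $\eta>0$, then $T^*=0$. If $U(-w)=-w^{\theta\log\log w}$ for large $w$, with $\theta>0$, then $T^*$ equals $\infty$, $1/(e\,h_+(0)\log\beta)$ or $0$ according as $\theta\log\beta$ is less than, equal to or greater than $1$.
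\end{corollary}
\begin{proof}
We have $u_n\sim\exp(\eta\beta^n)$ in the first case and $u_n\sim(n\log\beta)^{n\theta\log\beta}$ in the second. Now apply Stirling's formula.
\end{proof}

\begin{remark}
For an additive Brownian price and a bounded inventory, the exponential utility leads to a smooth value function \cite{GLF}. The blow-up above is caused by the multiplicative ticks. It occurs for every $\eta>0$, so at a short position the risk-neutral value is not the limit of the certainty equivalents as $\eta\to0$.
\end{remark}

\section{Logarithmic and isoelastic utilities}
In this section $R>0$ is fixed. For $w>0$ we take $U(w)=\log w$ if $R=1$, and $U(w)=w^{1-R}/(1-R)$ otherwise. We put $U(0)=U(0+)$ and $U(w)=-\infty$ for $w<0$. The value of never quoting is $H(t,\xi)=E_{t,\xi}[U(x+yP_T)]$.

\subsection{Solvency and the strategy near the horizon}
\begin{lemma}\label{lem:solv}
Let $t<T$. If $x<0$ or $y<0$, then $J(t,\xi)=H(t,\xi)=-\infty$. If $x,y\ge0$ and $w=x+py>0$, then
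\[
U(w)-\kappa\le H(t,\xi)\le J(t,\xi)\le U(w)+\kappa,\qquad \kappa=A(T-t)(1+y)pw^{-R},
\]
where $A$ depends only on the model, $T$ and $R$.
\end{lemma}
\begin{proof}
With positive probability, the orders in $(t,T]$ are $n$ ticks in one prescribed direction. In that case \eqref{wealth} gives $W_T\le x+yP_T$. This is negative for large $n$ if $y<0$ and the ticks are upward, or if $x<0$ and they are downward.

Now let $x,y\ge0$ and $w>0$. The upper bound follows from $U(W_T)\le U(w)+w^{-R}(W_T-w)$ and \eqref{mean}. For the lower bound, note that $x+yP_T\ge(1-\delta)^Nw$. Hence
\[
U(x+yP_T)\ge U(w)-yp\,w^{-R}(1-\delta)^{-RN}1_{N\ge1},
\]
and it remains to take expectations.
\end{proof}

Call the ask \emph{affordable} if $y\ge K$, and the bid affordable if $x\ge Kb(p)$. Big orders have a positive rate, so Lemma \ref{lem:solv} gives
\begin{equation}\label{unaffordable}
Q^1_\nu J=-\infty\quad\text{if $t<T$ and side $\nu$ is not affordable.}
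\end{equation}
By Lemma \ref{lem:dp}(3), it follows that
\begin{equation}\label{poor}
J=H=U(x)\quad\text{if } y=0\text{ and }0\le x\le K\epsilon.
\end{equation}
The next lemma shows that, close to the horizon, every affordable quote is posted if the price is at least
\[
p^*:=\frac\epsilon\delta\Big(1+\frac{2c_1K}{c_0\bar k(1-\delta)^{2R}}\Big).
\]

\begin{lemma}\label{lem:active}
For every $\bar y$ there are $\tau_0,a>0$ with the following property. Let $0<T-t\le\tau_0$, $p\ge p^*$, $x\ge0$ and $0\le y\le\bar y$. If side $\nu$ is affordable, then
\[
(Q^1_\nu J-Q^0_\nu J)(t,\xi)\ge a\,p\,(x+py)^{-R}.
\]
\end{lemma}
\begin{proof}
Put $w=x+py$. A small fill of size $k$ turns the wealth into $w+k(p\delta-\epsilon)$. A tick turns it into $w^\nu=x+yp(1+\nu\delta)$ without a fill, and into $w^\nu-K\epsilon$ with a fill. All these states have non-negative cash and inventory.

Their wealths lie in $[(1-\delta)w,w/(1-\delta)]$. The upper bound holds since affordability gives $w\ge Kp(1-\delta)$. For the lower bound we use $\epsilon\le p\delta$. It gives $K\epsilon\le yp\delta$ on the ask side and $K\epsilon\le\delta Kb(p)\le\delta x$ on the bid side.

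By Lemma \ref{lem:solv}, $Q^1_\nu J-Q^0_\nu J$ therefore differs by at most $A(T-t)pw^{-R}$ from
\begin{equation}\label{mainterm}
\lambda_\nu(s)\sum_k\vartheta_\nu(\{k\})\big[U(w+k(p\delta-\epsilon))-U(w)\big]-h^i_\nu(s)\big[U(w^\nu)-U(w^\nu-K\epsilon)\big].
\end{equation}
By the mean value theorem and the choice of $p^*$, this expression is at least
\[
w^{-R}\big[c_0\bar k(p\delta-\epsilon)(1-\delta)^R-c_1K\epsilon(1-\delta)^{-R}\big]\ge\tfrac12c_0\bar k(1-\delta)^R(\delta-\epsilon/p^*)\,pw^{-R}.
\]
The claim follows for small $\tau_0$.
\end{proof}

\subsection{Discontinuities of the value function}
The function $J$ is non-decreasing and upper semicontinuous in $x$, hence right continuous. For a function $f$ of the cash we write $\Delta f(x)=f(x)-f(x-)$.

\begin{theorem}\label{thm:jumps}
Let $U$ be logarithmic or isoelastic. Fix $t<T$, $p\ge p^*$, $i$, $s$ and $y\ge0$. Let $C\subset(0,\infty)$ be a compact interval of positive length on which $x+py\ge2Kp$. Let $d_1\ge d_2\ge\cdots$ be the sizes of the jumps of $x\mapsto J(t,p,i,s,x,y)$ in $C$.
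\begin{enumerate}
\item For every $\delta\in(0,1)$ the jumps are dense in $C$.
\item If $\delta$ is not an algebraic integer, in particular if $\delta$ is rational, then there is $A$ such that $d_L\ge L^{-A\log\log L}$ for all large $L$.
\item For every $\delta\in(0,1)$ there is $a>0$ such that $d_L\le L^{-a\log\log L}$ for all large $L$.
\item If $\delta=(\sqrt5-1)/2$, then $d_L\le\exp(-L^{1/4})$ for all large $L$.
\end{enumerate}
\end{theorem}
\begin{proof}
In this proof the constants may depend on all the fixed data, but not on the integer $n$ used below. For (1) and (2) we construct sequences of orders after which the agent has exactly the cash needed for one lot.

\medskip\noindent\textbf{Construction of the scenarios.}
Choose sizes $k_\pm\ge1$ in the supports of $\vartheta_\pm$. A \emph{step} is a small order at which the agent buys $k_-$ units if her inventory is less than $K$, and sells $k_+$ units otherwise. Repeated steps bring any non-negative inventory into
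\[
Z=\{K-k_+,\dots,K+k_--1\}.
\]
On $Z$ a step acts as addition of $k_-$ modulo $k_++k_-$. So $k_++k_-$ consecutive steps restore the inventory, and they consist of $k_+$ purchases and $k_-$ sales. We call them a \emph{cycle}. At the price $p_j=p\beta^j$ a cycle increases the cash by
\[
g_j=2k_+k_-(p_j\delta-\epsilon).
\]
Fix an integer $n_*$ such that $n_*g_j\ge2K\delta p_j$ for all $j\ge0$.

Given integers $n_0,\dots,n_{n-1}\ge n_*$ and $r\ge0$, consider the following scenario. For $j=0,\dots,n-1$ in turn, make the least number of steps that brings the inventory into $Z$, then $n_j$ cycles, and then one upward tick. Finish with $r$ further upward ticks. At a tick the agent sells a lot if and only if she holds at least $K$ units.

The inventory stays between $0$ and $\bar y=\max\{y,2K\}$, and is less than $K$ during the last $r$ ticks. The cycles do not affect the other fills, of which there are boundedly many at each price. So the final cash is
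\[
x+\zeta_n+\sum_{j<n}n_jg_j,\qquad |\zeta_n|\le A\beta^n,
\]
where $\zeta_n$ does not depend on $x$, $r$ or the $n_j$.

Let $x\in C$. Since $p_j\delta>\epsilon$, no order of the scenario decreases the wealth. By the choice of $n_*$ and induction on $j<n$, the wealth is at least $2Kp_j$ while the price is $p_j$. Purchases occur only at inventories below $K$. Before each of them the cash is therefore at least $(K+1)p_j>Kb(p_j)$. Thus the cash stays positive, and every quote used in the scenario is affordable, both for $x$ and for slightly smaller initial cash.

\medskip\noindent\textbf{A critical scenario produces a jump.}
Call the scenario \emph{critical} for $x\in C$ if
\begin{equation}\label{critical}
x+\zeta_n+\sum_{j<n}n_jg_j=Kb(p_{n+r}).
\end{equation}
Every term in $J=\T J$ is non-decreasing in the cash. So at a state $\xi'$ with positive cash and non-negative inventory, monotone convergence gives, for either side $\nu$,
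\begin{equation}\label{propagate}
\Delta J(t',\xi')\ge\int_{t'}^Te^{-2c(v-t')}\,\Delta\max\{Q^0_\nu J,Q^1_\nu J\}\,dv.
\end{equation}
The integrand is evaluated at time $v$ and at the state $\xi'$ with its age increased by $v-t'$.

Put $\tau=\min\{\tau_0,T-t\}$ and let $v\in(T-\tau,T)$. Let $\rho>0$ be a lower bound for $h_\pm$ and $\lambda_\pm\vartheta_\pm(\{k_\pm\})$ on $[0,s+T]$. Consider a state of the scenario whose next order is on side $\nu$.
\begin{itemize}
\item If that order is filled, then by Lemma \ref{lem:active} the maximum in \eqref{propagate} equals $Q^1_\nu J$ at the current cash and just to its left.
\item If it is a tick without a fill, then the inventory is below $K$, and the maximum equals $Q^0_\nu J$ by \eqref{unaffordable}.
\end{itemize}
In both cases the jump of the maximum is at least $\rho$ times the jump of $J$ at the next state of the scenario.

At the last state, \eqref{critical} says that the bid is affordable, and that it is not affordable with any less cash. The wealth there is at most $2Kp_{n+r}$. By \eqref{unaffordable} and Lemma \ref{lem:active},
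\[
\Delta\max\{Q^0_-J,Q^1_-J\}\ge Q^1_-J-Q^0_-J\ge a\,p_{n+r}^{1-R}.
\]
If the scenario has $m$ orders, then $m+1$ applications of \eqref{propagate} yield
\begin{equation}\label{jumpsize}
\Delta J(t,p,i,s,x,y)\ge a\,p_{n+r}^{1-R}\,e^{-2cT}\rho^m\frac{\tau^{m+1}}{(m+1)!}.
\end{equation}

\medskip\noindent\textbf{Counting critical scenarios.}
Write $C=[x_0-2d,x_0+2d]$. The $2^n$ sums $\sum_{j<n}e_jg_j$ with $e\in\{0,1\}^n$ lie in $[0,A\beta^n]$. By the pigeonhole principle there is a set $\mathcal E$ of words $e$, all with the same number of ones, whose sums lie in one interval $[v_0,v_0+d]$ with $0\le v_0\le A\beta^n$, and such that
\begin{equation}\label{count}
|\mathcal E|\ge\frac a{n+1}\Big(\frac2\beta\Big)^n .
\end{equation}
Fix $r$, independent of $n$, so large that
\[
v_1:=Kb(p_{n+r})-x_0-\zeta_n-n_*\sum_{j<n}g_j-v_0\ge\beta^n .
\]
Then also $v_1\le A\beta^n$. For large $n$, Lemma \ref{lem:digits} gives integers $m_j\ge0$ with $\sum_{j<n} m_j\le An$ and $|v_1-\sum_{j<n} m_jg_j|\le d$.

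For $e\in\mathcal E$ take $n_j=n_*+m_j+e_j$. The solution of \eqref{critical} is then
\[
x_e=x_0+\Big(v_1-\sum_{j<n}m_jg_j\Big)+\Big(v_0-\sum_{j<n}e_jg_j\Big)\in C.
\]
This scenario has at most $An$ orders. By \eqref{jumpsize}, the jump of $J$ at $x_e$ is at least $e^{-An\log n}$. The argument applies equally to every subinterval of $C$, which proves (1).

Two words $e\ne e'$ of $\mathcal E$ have the same number of ones, so
\[
x_{e'}-x_e=2k_+k_-p\delta\sum_{j<n}(e_j-e'_j)\beta^j.
\]
If this vanishes, then $\beta$ is a root of a monic integer polynomial, and $\delta$ is an algebraic integer. Under the hypothesis of (2) the points $x_e$ are therefore distinct. Since $\beta<2$, \eqref{count} gives $|\mathcal E|\ge L$ for $n=\lceil A\log L\rceil$. This proves (2).

\medskip\noindent\textbf{The upper bound.}
Put $H_n=\T^nH$. Then $H_n\le\T^nJ=J$. We claim that $J\le H+e^{An}$, at all times before $T$, on the states $(p',i',s',x',y')$ that can be reached from $C$ in $n$ rings. If $x'<0$ or $y'<0$, or if \eqref{poor} applies, then $J=H$. In every other case the wealth is at least $\min\{K\epsilon,p(1-\delta)^n\}$, while $p'\le p\beta^n$ and $y'\le y+Kn$. The claim then follows from Lemma \ref{lem:solv}.

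Adding a constant to $\phi$ increases $\T^n\phi$ by that constant times the probability of at least $n$ rings. Hence
\begin{equation}\label{truncation}
J\le H_n+e^{An}/n!\quad\text{on }C.
\end{equation}
It follows that $\Delta J\le e^{An}/n!$ at each point of $C$ where $H_n$ is continuous.

At times before $T$, regard each $H_n$ as a non-decreasing function of the cash with values in $[-\infty,\infty)$. It equals $-\infty$ when the cash or the inventory is negative. The function $H_0=H$ is continuous except possibly at zero cash. By induction and monotone convergence in \eqref{operator}, $H_n$ can be discontinuous at $x$ only if some sequence of $n$ rings changes the cash by exactly $-x$.

A ring has at most $2K+5$ possible effects on the price and the portfolio: no change, one of $2K$ small fills, or one of two ticks with or without a fill. These effects do not depend on the times of the rings. So $H_n$ has at most $(2K+5)^n$ discontinuities, and $d_L\le e^{An}/n!$ whenever $L>(2K+5)^n$. This proves (3).

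\medskip\noindent\textbf{The golden tick size.}
We first show that $Q^1_\nu J\le Q^0_\nu J$ at each state reachable within $n$ rings whose price satisfies $p'\le a/n$, if $a$ is small. If $x'<0$ or $y'<0$, both sides are $-\infty$. So let $x',y'\ge0$. A sale lowers both the cash and the inventory, since $\gamma_+(p')<0$, and thus cannot increase $J$. After a purchase, Jensen's inequality and \eqref{mean} bound $J$ by
\[
U\big(x'-\epsilon+A(1+y')p'\big)\le U(x'),
\]
whereas without the purchase $J\ge H\ge U(x')$.

We may therefore repeat the proof of (3) with the option $Q^1_\nu$ deleted from $\T$ at prices $p'\le a/n$. Then \eqref{truncation} still holds, and we need only count sequences of rings whose fills occur at prices above $a/n$.

For $\delta=(\sqrt5-1)/2$, the number $\beta$ is the golden ratio and $1-\delta=\beta^{-2}$. Each of these fills changes the cash by $k(\pm p\beta^m-\epsilon)$, where $m\in\mathbb Z$ and $\beta^{-m}\le An$. A discontinuity in $C$ thus has the form $q\epsilon-p\alpha$, with an integer $0\le q\le Kn$ and with $\alpha\in\mathbb Z[\beta]$. Since it lies in $C$, we have $|\alpha|\le An$. The Galois conjugate of $\beta^m$ has modulus $\beta^{-m}$, so the conjugate $\alpha'$ of $\alpha$ satisfies $|\alpha'|\le An^2$.

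The pairs $(\alpha,\alpha')$ form a lattice in $\mathbb R^2$. So there are at most $An^3$ choices of $\alpha$, and at most $An^4$ discontinuities in $C$. Hence $d_L\le e^{An}/n!$ for $L>An^4$, which proves (4).
\end{proof}

\begin{remark}
Some restriction on the state is necessary in Theorem \ref{thm:jumps}, as \eqref{poor} shows. The function $J$ still satisfies the integral equation $\T J=J$, because \eqref{hjb} has no derivative in $x$. It is the continuity required of a classical solution that fails.
\end{remark}

\begin{remark}
It is well known that illiquidity forces an investor with such a utility to avoid borrowing and short sales; see Longstaff \cite{Lon} and Pham and Tankov \cite{PT}. Lemma \ref{lem:solv} is an instance of this. In \cite{PT} trades are divisible and the value function is concave. The closest result on discontinuity that we know is that of Belak and Christensen \cite{BC} for fixed transaction costs. Their value function is discontinuous, but it is continuous on the borrowing and on the no-borrowing portfolios separately. By Theorem \ref{thm:jumps}, no division of the cash axis into finitely many intervals achieves this here. The pigeonhole argument for sums of powers, and the use of Galois conjugates to count such sums, come from the theory of Bernoulli convolutions and of expansions in non-integer bases \cite{Gar,EK}.
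\end{remark}

\subsection{Large jumps in an active market}
Most of the jumps constructed above are very small. The following result shows that the jumps can also dominate.

\begin{theorem}\label{thm:stairs}
Let $U=\log$ and $K=1$. Fix $t<T$, $i$, $s$ and $p$ with $b(p)>\epsilon+\epsilon/\delta$. Let $J^{(n)}(x)$ be the value at $(t,p,i,s,x,0)$ when $\lambda_\pm$ are replaced by $n\lambda_\pm$, and put
\[
\Phi(x)=\PP\Big(\min_{t\le v\le T}b(P_v)\le x\Big).
\]
For $\epsilon+\epsilon/\delta<x<b(p)$ we have, as $n\to\infty$,
\[
\frac{J^{(n)}(x)}{\log n}\to\Phi(x),\qquad\frac{\Delta J^{(n)}(x)}{\log n}\to\Delta\Phi(x).
\]
If $x_1<x_2$ lie in this range and $\Phi(x_1)<\Phi(x_2)$, then
\[
\frac{\sum_{x_1<x\le x_2}\Delta J^{(n)}(x)}{J^{(n)}(x_2)-J^{(n)}(x_1)}\to1 .
\]
\end{theorem}
\begin{proof}
Let $\sigma$ be the first time at which $b(P_v)\le x$. Then $\PP(\sigma<T)=\Phi(x)$. By \eqref{unaffordable}, the optimal rule of Lemma \ref{lem:dp} does not quote before $\sigma$, so $W_T=x$ on $\{\sigma>T\}$. In general $W_T\le x+2N\bar P$. The law of $\bar P$ does not depend on $n$, so $E[N\bar P]\le An$ by the Cauchy--Schwarz inequality. Using $\log w\le\log n+w/n$ on $\{\sigma\le T\}$, we get
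\begin{equation}\label{stairsupper}
J^{(n)}(x)\le\Phi(x)\log n+A,
\end{equation}
uniformly for $x$ in the stated range.

The time $\sigma$ is that of a downward tick from a price $q$ with $b(q)>x$. Hence $P_\sigma=q(1-\delta)>x-\epsilon>\epsilon/\delta$. Consider the following strategy. From $\sigma$ up to and including the next tick, quote the bid when the inventory is $0$ and the ask when it is $1$. Do not quote at any other time.

Under this strategy the cash is never negative, and it is at least $x$ when the inventory is $0$. So $\log W_T\ge\log\min\{x,P_T\}$, which is integrable. Moreover $W_T\ge2(P_\sigma\delta-\epsilon)M_n$, where $M_n$ is the number of round trips completed with small orders. Given a price path with $\sigma<T$, the trading interval has positive length and fills arrive in it at rate at least $nc_0\bar k$. So $M_n/n$ is bounded away from zero in probability. Fatou's lemma gives $\liminf J^{(n)}(x)/\log n\ge\Phi(x)$, which proves the first limit.

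Taking left limits in \eqref{stairsupper}, and using monotonicity for the reverse bound, we get $J^{(n)}(x-)/\log n\to\Phi(x-)$. This proves the second limit. Finally, the price takes only countably many values, so $\Phi(x_2)-\Phi(x_1)$ is the sum of the jumps of $\Phi$ in $(x_1,x_2]$. The last ratio is at most $1$, and its lower limit is at least $1$ by Fatou's lemma for sums.
\end{proof}

\section{Conclusion}
In \cite{AG} the viscosity solutions of \cite{FP} were replaced by classical ones for a risk-neutral agent. Under (A1)--(A3), this extends to every utility that is finite on the real line when $T<T^*$, and it fails when $T>T^*$. We have not treated the case $T=T^*$. It extends to none of the three utilities proposed in \cite{AG}. The exponential utility has $T^*=0$. The logarithmic and isoelastic value functions have dense jumps in the cash for solvent agents with $p\ge p^*$ and a wealth of at least two lots. It would be interesting to determine for which algebraic integers $\delta$ the jumps decay faster than in the rational case.

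\appendix
\section{}
\begin{lemma}\label{lem:digits}
Let $g_j=g(\beta^j-\theta)$ with $g>0$ and $0\le\theta<1$, and let $d>0$ and $B\ge1$. There is a constant $A$ with the following property. For all large $n$ and every $v\in[\beta^n,B\beta^n]$ there are integers $m_0,\dots,m_{n-1}\ge0$ such that
\[
\sum_{j<n}m_j\le An,\qquad\Big|v-\sum_{j<n}m_jg_j\Big|\le d.
\]
\end{lemma}
\begin{proof}
Choose an integer $q\ge1$ with $g\delta^q\le d$. Let $G_+$ and $G_-$ be the sums of $\binom qjg_j$ over the $j\le q$ for which $q-j$ is even and odd respectively. By the binomial theorem,
\[
G_+-G_-=g(\beta-1)^q=g\delta^q .
\]
Put $v_*=G_-\big(1+G_-/(g\delta^q)\big)$. For $v'\ge v_*$ let
\[
M=\lfloor v'/G_-\rfloor,\qquad k=\lfloor(v'-MG_-)/(g\delta^q)\rfloor .
\]
Then $0\le k\le M$, and $(M-k)G_-+kG_+$ is within $d$ of $v'$. Thus every $v'\in[v_*,v_*+g_0]$ is within $d$ of a sum of boundedly many of the numbers $g_0,\dots,g_q$.

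Now let $n>q$ and $\beta^n\ge v_*$. From $v-v_*$ subtract $g_{n-1}$ as often as possible, then $g_{n-2}$, and so on down to $g_0$. The ratios $v/g_{n-1}$ and $g_{j+1}/g_j$ are bounded, so each $g_j$ is used boundedly often. The remainder lies in $[0,g_0)$. Adding $v_*$ to it and applying the preceding paragraph completes the proof.
\end{proof}

\end{document}
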